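# A short proof that calmness fixes the rank of the Jacobian on the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit a theorem of Behling and Iusem: if a continuously differentiable system of nonlinear equations is calm at a solution, then its Jacobian has the same rank at all nearby solutions. We prove this theorem, with no additional hypothesis, by a dimension count and one chain of inequalities. The proof uses no auxiliary error bound, no matrix decomposition and no implicit function theorem. It shows that Jacobians of different ranks, taken at solutions interior to the ball where the error bound holds, differ in norm by at least the constant of that bound. An example shows that this estimate is sharp.

**Keywords** Calmness · error bound · nonlinear equations · constant rank

**Mathematics Subject Classification** 65H10 · 90C30

## 1 Introduction

Given a continuously differentiable function $H:\mathbb{R}^n\to\mathbb{R}^m$, we study the system

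$$H(x)=0 \tag{1}$$

near a point of its solution set $X^*$, which is closed. We write $J_H(x)\in\mathbb{R}^{m\times n}$ for the Jacobian of $H$ at $x$, with the gradients of the components as its rows. Vectors carry the Euclidean norm and matrices the induced norm. The closed ball with center $x$ and radius $\delta$ is $\mathcal{B}(x,\delta)$, and the distance from $x$ to $X^*$ is $\operatorname{dist}[x,X^*]$.

**Definition 1** Problem (1) is *calm* at $x^*\in X^*$ when, for some $\omega>0$ and $\delta>0$,

$$\omega\operatorname{dist}[x,X^*]\le\|H(x)\|\qquad\text{for all }x\in\mathcal{B}(x^*,\delta). \tag{2}$$

This local error bound allows nonisolated solutions, and it replaces nonsingularity in the analysis of Levenberg-Marquardt methods (see [2], [9]). Behling and Iusem ([1], Theorem 1) discovered that it forces the rank of $J_H$ to be constant on $X^*$ near $x^*$. Their proof starts from a result of Fischer ([3], Corollary 2), which transfers the error bound from $H$ to $J_H^\top H$. It then builds an auxiliary operator from singular value decompositions along a sequence of solutions, transfers the error bound once more to this operator, and reaches a contradiction.

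Later work offers two other ways to reach the theorem. The first goes through the local reduction of (1) to a full rank system ([1], Theorem 2). A short proof of this reduction, by projection onto the range of $J_H(x^*)$, is given in [10], Lemma 3.4. To obtain the rank theorem from it, one applies the implicit function theorem to the reduced system, observes that the tangent spaces of the resulting manifold lie in the kernels of $J_H$, and uses the lower semicontinuity of the rank.

The second is spectral. Rebjock and Boumal ([7], Corollary 2.13) show that the Hessian of a $C^2$ function satisfying the Polyak-Łojasiewicz inequality has locally constant rank on the set of minimizers, because its nonzero eigenvalues stay away from zero. If $H$ is $C^2$, this applies to $\frac12\|H\|^2$, once the Polyak-Łojasiewicz inequality has been derived from (2) through Propositions 2.8 and 2.4 of [7]. This route, like the original one, first converts (2) into an estimate for $J_H^\top H$.

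We apply (2) to $H$ itself, along a single ray, and need neither a converted estimate nor a reduced system. The underlying ideas have precedents. Testing the error bound on a ray orthogonal to the kernel of the Jacobian comes from [1], and excluding a change of rank by a uniform gap is the mechanism of [7]. It is also known that error bounds pass to linearizations and determine the tangent cone of the solution set (see [4], Proposition 4.1 of [5], and [6]). Inequality (5) below is an instance of this principle, which we prove directly with one inner product and without tangent cones. Our contribution is the short argument that results. It invokes none of the results just mentioned.

Section 2 contains the complete proof. Section 3 records the quantitative information that it yields, and Section 4 closes with a remark related to iterative methods.

## 2 Our proof of the main result

**Theorem 1** (Behling and Iusem [1]) *Let $H$ be continuously differentiable and let Problem* (1) *be calm at $x^*\in X^*$. Then, for some $\delta^\diamond>0$, every $x\in\mathcal{B}(x^*,\delta^\diamond)\cap X^*$ satisfies $\operatorname{rank}(J_H(x))=\operatorname{rank}(J_H(x^*))$.*

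*Proof* Take $\omega$ and $\delta$ as in (2). We show that any two solutions $x,y$ in the interior of $\mathcal{B}(x^*,\delta)$ whose Jacobians have different ranks satisfy

$$\|J_H(x)-J_H(y)\|\ge\omega. \tag{3}$$

This suffices, since by continuity $\|J_H(x)-J_H(x^*)\|<\omega$ for all $x$ near $x^*$.

Put $A:=J_H(x)$ and $B:=J_H(y)$, and assume by symmetry that $\operatorname{rank}(A)>\operatorname{rank}(B)$. Then $B$ cannot be injective on the range of $A^\top$, so there is a unit vector $v=A^\top w$ with $Bv=0$.

For $t>0$, let $z_t$ be a solution nearest to $x+tv$. Since $x$ is a solution, $\|x+tv-z_t\|\le t$, and so $\|z_t-x\|\le2t$. Differentiability at $x$ now gives $0=H(z_t)-H(x)=A(z_t-x)+o(t)$ as $t\to0^+$, whence

$$v^\top(z_t-x)=w^\top A(z_t-x)=o(t). \tag{4}$$

For small $t$ the point $x+tv$ lies in $\mathcal{B}(x^*,\delta)$. Using, in this order, (4), the Cauchy-Schwarz inequality, (2) and differentiability at $x$, we get

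$$\omega t+o(t)=\omega\,v^\top(x+tv-z_t)\le\omega\|x+tv-z_t\|\le\|H(x+tv)\|=t\|Av\|+o(t). \tag{5}$$

Dividing by $t$ and letting $t\to0^+$ yields $\omega\le\|Av\|=\|(A-B)v\|\le\|A-B\|$, which is (3). □

Geometrically, $v$ is the gradient at $x$ of the function $w^\top H$, which vanishes on $X^*$. Relation (4) is the familiar fact that such a gradient is normal to the set (see [8], Chapter 6). The ray $x+tv$ therefore leaves $X^*$ at unit speed, and calmness makes $\|H\|$ grow along it at rate at least $\omega$.

## 3 Some consequences of the proof

The derivation of (3) used differentiability only at $x$, and it used nothing about $B$ except its rank. It therefore gives the following statement, in which the standing smoothness assumption is weakened.

**Proposition 1** *Let $H$ be continuous and satisfy* (2). *Let $x$ be a solution with $\|x-x^*\|<\delta$ at which $H$ is Fréchet differentiable. Then $\|J_H(x)-B\|\ge\omega$ for every $B\in\mathbb{R}^{m\times n}$ of smaller rank than $J_H(x)$. In particular, every positive singular value of $J_H(x)$ is at least $\omega$.*

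*Proof* The first claim follows from the last three paragraphs of the proof of Theorem 1, applied to the given matrix $B$. For the second, let $\sigma$ be a positive singular value of $J_H(x)$. Replacing one occurrence of $\sigma$ by zero in a singular value decomposition produces a matrix of smaller rank at distance $\sigma$ from $J_H(x)$. □

For a Lipschitz continuous Jacobian, the radius in Theorem 1 becomes explicit.

**Corollary 1** *Suppose that* (2) *holds and that $J_H$ is Lipschitz continuous on $\mathcal{B}(x^*,\delta)$ with constant $L>0$. Then Theorem* 1 *holds with any positive $\delta^\diamond<\min\{\delta,\omega/L\}$.*

*Proof* On $\mathcal{B}(x^*,\delta^\diamond)$ we have $\|J_H(x)-J_H(x^*)\|\le L\delta^\diamond<\omega$. By (3), the rank at any solution in this ball equals the rank at $x^*$. □

Equality can occur in (3), so its right-hand side cannot be increased.

*Example 1* Let $g(s):=\sin^2(s/2)$ for $|s|\le\pi$ and $g(s):=1$ otherwise. The function $H:\mathbb{R}^2\to\mathbb{R}^3$ given by

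$$H(x_1,x_2):=\begin{bmatrix}2\sin x_2\\ 2-2\cos x_2\\ x_1\,g(x_2)\end{bmatrix}$$

is continuously differentiable. Its solution set consists of the line $x_2=0$ and the points $(0,2k\pi)$ with $k$ an integer. Let $d\in[0,\pi]$ be the distance from $x_2$ to $2\pi\mathbb{Z}$. Since $\sin(d/2)\ge d/\pi$,

$$\|H(x)\|^2=16\sin^2(d/2)+x_1^2\,g(x_2)^2\ge d^2+x_1^2\,g(x_2)^2.$$

If $|x_2|\le\pi$, then $\operatorname{dist}[x,X^*]\le|x_2|=d$. Otherwise $g(x_2)=1$ and $\operatorname{dist}[x,X^*]^2\le d^2+x_1^2$. Hence (2) holds with $\omega=1$ on all of $\mathbb{R}^2$. The Jacobians

$$J_H(0,0)=\begin{bmatrix}0&2\\0&0\\0&0\end{bmatrix},\qquad J_H(0,2\pi)=\begin{bmatrix}0&2\\0&0\\1&0\end{bmatrix}$$

have ranks 1 and 2, and the distance between them is exactly $\omega$.

## 4 The rank theorem and iterative algorithms

Gauss-Newton and Levenberg-Marquardt methods evaluate the Jacobian at iterates outside $X^*$, where the rank may exceed $r:=\operatorname{rank}(J_H(x^*))$ (see [1], Example 1). The results above limit the size of the additional singular values.

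Adopt the hypotheses and the radius $\delta^\diamond$ of Corollary 1, and take an iterate $s\in\mathcal{B}(x^*,\delta^\diamond/2)$. A solution $\bar s$ nearest to $s$ lies in $\mathcal{B}(x^*,\delta^\diamond)$. Thus $J_H(\bar s)$ has exactly $r$ positive singular values, each at least $\omega$. By (2), we also have $\|J_H(s)-J_H(\bar s)\|\le(L/\omega)\|H(s)\|$. A perturbation of a matrix moves each of its ordered singular values by at most the norm of the perturbation. Therefore the singular values $\sigma_1(s)\ge\sigma_2(s)\ge\cdots$ of $J_H(s)$ satisfy

$$\sigma_i(s)\ge\omega-\frac{L}{\omega}\|H(s)\|\quad\text{for }i\le r,\qquad\sigma_i(s)\le\frac{L}{\omega}\|H(s)\|\quad\text{for }i>r.$$

A splitting into large and small singular values underlies the convergence analysis in [2]. Here both groups are bounded explicitly in terms of $\omega$, $L$ and the residual at the iterate.
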